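\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{cond}{Assumption}

\title{Minimax Rates for Sparse Additive Bipartite Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study bipartite ranking when the regression function is a sum of $s$ univariate Sobolev functions of smoothness $\tau$, chosen among $d$ covariates, under a margin condition with exponent $\alpha$. Guedj and Robbiano obtained the rate $n^{-\tau(1+\alpha)/(2\tau+1+w)}$ with $w=\alpha\tau$. We show that a tuning-free estimator achieves $w=\alpha\tau/2$ with no assumption on the design. For designs with densities bounded above and below, we achieve $w=\min\{\alpha/4,1/(2\tau-1)\}$. For fixed $s$ above an explicit threshold, both rates are minimax, including their dependence on $d$, except possibly at the elbow of the second. For the uniform design and polynomially growing $s$, the minimax rate is the power $(1+\alpha)/2$ of the sparse additive regression rate. This last result rests on a concentration inequality for additive functions on nearly tied pairs.
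\end{abstract}

\section{Introduction}

In bipartite ranking, one learns from binary labels a scoring function which should place positive instances above negative ones. The usual criterion is the probability of misordering a pair, an affine function of the area under the ROC curve. When there are many covariates, sparse additive scores allow nonlinear effects and can still be learned from moderate samples.
\medskip

Cl\'emen\c{c}on, Lugosi and Vayatis \cite{CLV} obtained fast rates for this criterion through the Hoeffding decomposition of the empirical risk. Plug-in rules and their aggregation over H\"older classes were studied in \cite{CR,Rob}, in the spirit of \cite{AT}, with exponents that deteriorate with the dimension. Agarwal \cite{Aga} transferred regression bounds to ranking, and Lei and Shi \cite{LS} analysed Gaussian kernel methods. In high dimension, \cite{LJT,RACL} treat sparse linear scores with Gibbs posteriors, and \cite{Rej} uses the Lasso.
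\medskip

The closest work is that of Guedj and Robbiano \cite{GR}, who brought the sparse additive PAC-Bayesian approach of \cite{GA} to ranking. Write
\[
t_n(w)=n^{-\frac{\tau}{2\tau+1+w}} .
\]
Their Theorem 6 assumes a margin condition, a sparse additive Sobolev model and a density condition on the candidate scores. For a temperature depending on $\alpha$ and $\tau$, it bounds the excess risk, with probability $1-\e$, by a multiple of
\begin{equation}\label{eq:GR}
t_n(\alpha\tau)^{1+\alpha}+\frac{\log(nd/\e)}{n\,t_n(\alpha\tau)} .
\end{equation}
This bound is presented there as minimax optimal, and we know of no published improvement for this model. Its leading term agrees with the classification rates of \cite{AT,BCDD}.
\medskip

We show that \eqref{eq:GR} can be improved for every $\alpha\in(0,1]$ and $\tau>1/2$, and that the optimal rate depends on the design. Our main results concern regular designs. For fixed sparsity the rate is $(t_n(\omega)^2+\log(d)/n)^{(1+\alpha)/2}$, where
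\[
\omega=\min\Big\{\frac{\alpha}{4},\ \frac{1}{2\tau-1}\Big\}.
\]
The exponent lies strictly between that of \cite{GR} and the H\"older exponent $w=0$ of \cite{CR}. The reason is that a Sobolev function can concentrate its roughness on a small set where many pairs are nearly tied. For the uniform design we show that, up to logarithms, this cost is paid once and is not multiplied by $s$.
\medskip

Our PAC-Bayesian argument follows Catoni \cite{Cat}, with the Hoeffding decomposition used as in \cite{CLV}. Two-stage fitting of additive models is classical \cite{HM}, and so is the pointwise comparison of resolutions \cite{LMS}. Fourier analysis and exponential tilting were combined in \cite{CJMS} to decouple a small ball event from a large deviation event. Lemma~\ref{lem:tie} is a self-normalized inequality of this kind. It exploits the pair structure of ranking and needs no arithmetic assumption.
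\medskip

Section~\ref{S:notation} sets the notation and Section~\ref{S:est} defines the estimators. The results are stated in Section~\ref{S:theory}. Section~\ref{S:impl} comments on computation, Section~\ref{S:concl} lists what remains open, and Section~\ref{S:proof} contains all proofs.

\section{Notation}\label{S:notation}

Let $(\bX,Y)$ take values in $[0,1]^d\times\{0,1\}$. Let $\mu$ be the law of $\bX$ (the design) and $\eta(\bx)=\PP[Y=1|\bX=\bx]$. For an independent copy $(\bX',Y')$, write $\Delta f=f(\bX)-f(\bX')$. The ranking risk of a score $f$ is $L(f)=\E\ell_f$, where
\[
\ell_f=\one\{(Y-Y')\Delta f<0\}+\tfrac12\one\{\Delta f=0,\ Y\ne Y'\}.
\]
The second term prevents constant scores from having zero risk, and it vanishes for scores without ties. Conditioning on $(\bX,\bX')$ gives the excess risk
\begin{equation}\label{eq:excess}
\er(f)=L(f)-L(\eta)=\E\big[|\Delta\eta|D_f\big],\qquad D_f=\one\{\Delta f\Delta\eta<0\}+\tfrac12\one\{\Delta f=0\}.
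\end{equation}
For a sample of size $n$, $L_n(f)$ is the average of $\ell_f$ over pairs of distinct observations, and $\er_n(f)=L_n(f)-L_n(\eta)$.
\medskip

We write $\lambda$ for Lebesgue measure, $\|\cdot\|$ for the $\mathrm L^2(\lambda)$ norm and $\KL$ for the Kullback--Leibler divergence. With $(\varphi_k)_{k\ge1}$ the trigonometric basis, $\varphi_1=1$, the Sobolev ellipsoid is
$\mathcal W(\tau,\kappa)=\{\sum_k\theta_k\varphi_k:\sum_kk^{2\tau}\theta_k^2\le\kappa\}$.

\begin{cond}\label{A:margin}
For some $\alpha\in(0,1]$ and $A\ge1$, $\PP[|\Delta\eta|\le r]\le Ar^\alpha$ for all $r>0$.
\end{cond}

\begin{cond}\label{A:sob}
$\eta(\bx)=\sum_{j\in S^\star}\eta_j(x_j)$, where $|S^\star|=s$, $\tau>1/2$ and $\eta_j=\sum_k\theta^\star_{jk}\varphi_k\in\mathcal W(\tau,\kappa)$.
\end{cond}

Some of the $\eta_j$ may vanish. We set $\eta_j=0$ outside $S^\star$ and $\bar\eta_j=\eta_j-\int\eta_j$.
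\medskip

The margin condition of \cite{GR} reads $\PP[\Delta f\Delta\eta<0]\le C\er(f)^{\alpha/(1+\alpha)}$ for all $f$. Their variance bound (Lemma 3 there) also uses implicitly that $\PP[\Delta\eta=0]=0$. Together these are equivalent to Assumption~\ref{A:margin}. Indeed, cut the range of $\eta$ into cells of length $2r$, and let $f$ reverse the order inside each cell only. The probability $p$ that a pair shares a cell satisfies $p\le C(2rp)^{\alpha/(1+\alpha)}$, so $p\le C^{1+\alpha}(2r)^\alpha$. Two shifted grids cover all pairs with $|\Delta\eta|\le r$. For the converse, optimize $\PP[\Delta f\Delta\eta<0]\le Ar^\alpha+\er(f)/r$ over $r$.
\medskip

The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $\alpha,A,\tau,\kappa,s$ and the constant $B$ below. In Theorems~\ref{T:grow} and~\ref{T:low}, in their proofs and in all lemmas, they do not depend on $s$. We always take $n\ge3$.

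\section{PAC-Bayesian and plug-in estimation of the scoring function}\label{S:est}

We split the data into four blocks. Since this only affects constants, we let $n$ be the size of each block.

\paragraph{Gibbs estimators.} Given a prior $\pi$ on scores and $\delta>0$, draw $\hat f_\delta$ from
\[
\hat\rho_\delta(\mathrm df)\propto\exp[-\delta L_n(f)]\,\pi(\mathrm df),
\]
computed on block 1. Our prior $\pi_0$ is defined as follows. Draw $s'\in\{1,\dots,d\}$ with probability proportional to $2^{-s'}$, then a uniform set $S$ of size $s'$. Draw $i\ge1$ with probability $1/(i(i+1))$ and put $\tau'=1/2+i/\log n$. The score is $\sum_{j\in S}\sum_{k\ge1}\theta_{jk}\varphi_k(x_j)$, with independent $\theta_{jk}\sim\mathcal N(0,k^{-2\tau'})$.

\paragraph{Refitted least squares.} Fix integers $s,m,M$. Let $\mathcal V_S$ be the space of functions $\sum_{j\in S}g_j(x_j)$ in which each $g_j$ is a polynomial of degree less than $m$ on each of $M$ equal cells. On block 1, fit $Y$ by least squares in $\mathcal V_S$ for each $S$ of size $s$, and clip the fits to $[0,1]$. Let $\hat S$ index the clipped fit with the smallest squared error on block 2. Then $\hat f_{s,m,M}$ is the least squares fit in $\mathcal V_{\hat S}$ on block 3.

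\paragraph{The final estimator.} The estimator $\hat f$ has no tuning parameter.
\begin{enumerate}
\item Draw $\hat f_\delta$ with the prior $\pi_0$, for $\delta=1,\dots,n$.
\item Compute $\hat f_{s',m,M}$ for all $s'\le\min(d,n)$ and $m,M\le n$.
\item Return the candidate $\hat f$ with the smallest $L_n$ on block 4.
\end{enumerate}

\section{Oracle inequalities and minimax rates}\label{S:theory}

\subsection{Faster rates under the margin condition}

We begin with a general prior.

\begin{theo}\label{T:pac}
Let Assumption~\ref{A:margin} hold. There is $c_0>0$ such that, for any prior $\pi$, any $t\in(0,1]$, any $0<\delta\le c_0nt^{1-\alpha/2}$ and any $\e\in(0,1)$, with probability at least $1-\e$,
\[
\er(\hat f_\delta)\le\inf_{\rho\ll\pi}\Big\{3\int\er\,\mathrm d\rho+2t^{1+\alpha}+4\,\frac{\KL(\rho,\pi)+\log(C/\e)}{\delta}\Big\}.
\]
\end{theo}

For a complexity $K$, the optimized remainder is $(K/n)^{(1+\alpha)/(2+\alpha/2)}$. The corresponding exponent in \cite[Theorem 3]{GR} is $(1+\alpha)/(2+\alpha)$.

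\begin{theo}\label{T:any}
Let Assumptions~\ref{A:margin} and~\ref{A:sob} hold. For any design and any $\e\in(0,1)$, with probability at least $1-\e$,
\[
\er(\hat f)\lesssim t_n(\alpha\tau/2)^{1+\alpha}+\Big(\frac{\log(ed/\e)}{n}\Big)^{\frac{1+\alpha}{2+\alpha/2}} .
\]
\end{theo}

The bound \eqref{eq:GR} is always at least of order $(\log(ed/\e)/n)^{(1+\alpha)/(2+\alpha)}$. Theorem~\ref{T:any} therefore improves both exponents. It also drops the density condition and requires no knowledge of $\alpha$ or $\tau$.

\subsection{Rates on Sobolev classes for regular designs}

\begin{cond}\label{A:reg}
For every $J$ with $|J|\le2s$, the vector $(X_j)_{j\in J}$ has a density with values in $[1/B,B]$ on $[0,1]^J$.
\end{cond}

The covariates may be dependent, and their densities need be neither known nor smooth. From now on,
\[
t_\star=t_n(\omega),\qquad M_\star=\lceil nt_\star^2\rceil .
\]

\begin{theo}\label{T:reg}
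Let Assumptions~\ref{A:margin}--\ref{A:reg} hold. For any $\e\in(0,1)$, with probability at least $1-\e$,
\[
\er\big(\hat f_{s,\lceil\tau\rceil,M_\star}\big)\lesssim\Big(n^{-\frac{2\tau}{2\tau+1+\omega}}\log(e/\e)+\frac{\log d}{n}\Big)^{\frac{1+\alpha}{2}} .
\]
If $\alpha(2\tau-1)<4$, the tuning-free estimator $\hat f$ satisfies the same bound.
\end{theo}

The resolution $M_\star$ is of larger order than the choice $n^{1/(2\tau+1)}$ used in regression, so the estimator undersmooths. For $\tau=2$ and $\alpha=1$, the rate is $n^{-4/7}$ in \cite{GR}, $n^{-2/3}$ in Theorem~\ref{T:any} and $n^{-16/21}$ in Theorem~\ref{T:reg}.

\subsection{Growing sparsity}

We now take $\mu=\lambda$ and track the dependence on $s$. Put
\[
a_n^2=n^{-\frac{2\tau}{2\tau+1}}+\frac{\log(ed/s)}{n},\qquad M_0=\lceil a_n^{-1/\tau}\rceil,
\]
so that $sa_n^2$ is the rate of sparse additive regression \cite{RWY}. Consider the marginal series estimators $\sum_{k=2}^M\big(\frac1n\sum_iY_i\varphi_k(X_{ij})\big)\varphi_k$. Let $\hat\eta_j^0$ use $M=M_0$ and block 1, and let $\hat\eta_j^1$ use $M=M_\star$ and block 2. Let $\tilde S$ consist of the $s$ indices with the largest $\|\hat\eta_j^0\|$.

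Put $\vartheta=K_0t_\star\sqrt{\log n}$, where $K_0$ is a large numerical constant. Let $\tilde f_j(x)$ be the point of $[\hat\eta^1_j(x)-\vartheta,\hat\eta^1_j(x)+\vartheta]$ closest to $\hat\eta_j^0(x)$, and set $\tilde f(\bx)=\sum_{j\in\tilde S}\tilde f_j(x_j)$.

\begin{theo}\label{T:grow}
Let Assumptions~\ref{A:margin} and~\ref{A:sob} hold with $\mu=\lambda$. With a constant independent of $n$, $d$ and $s$,
\[
\E\,\er(\tilde f)\lesssim\big(sa_n^2+t_\star^2\log^2n\big)^{\frac{1+\alpha}{2}} .
\]
\end{theo}

\subsection{Minimax lower bounds}

Let $\mathcal R_{\rm all}$ be the minimax expected excess risk over all distributions satisfying Assumptions~\ref{A:margin} and~\ref{A:sob}. Define $\mathcal R_{\rm reg}$ by adding Assumption~\ref{A:reg}, and $\mathcal R_{\rm unif}$ by adding $\mu=\lambda$. Let $k_0=1+\lfloor\alpha(2\tau-1)/4\rfloor$.

\begin{theo}\label{T:low}
Let $2k_0+1\le s\le d$, and let $A$ and $n$ exceed constants depending only on $\alpha,\tau,\kappa$. Then
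\begin{align}
\mathcal R_{\rm unif}&\gtrsim t_\star^{1+\alpha}\qquad\text{if }\alpha(2\tau-1)\ne4,\label{eq:L1}\\
\mathcal R_{\rm unif}&\gtrsim\min\{sa_n^2,1/s\}^{\frac{1+\alpha}{2}},\label{eq:L2}\\
\mathcal R_{\rm all}&\gtrsim t_n(\alpha\tau/2)^{1+\alpha}+\min\Big\{1,\frac{\log d}{n}\Big\}^{\frac{1+\alpha}{2+\alpha/2}}.\label{eq:L3}
\end{align}
\end{theo}

When $\alpha(2\tau-1)<4$, the condition on the sparsity is $s\ge3$. We now integrate the upper bounds over $\e$, and note that $t_\star^2/t_n(0)^2=n^b$ with $b<\omega/4\le1/16$.

\begin{coro}
Under the conditions of Theorem~\ref{T:low}, the following hold.
\begin{enumerate}
\item For fixed $s$, the right-hand side of \eqref{eq:L3} is the exact order of $\mathcal R_{\rm all}$.
\item For fixed $s$ and $\alpha(2\tau-1)\ne4$,
\[
\mathcal R_{\rm reg}\asymp\min\Big\{1,\ n^{-\frac{2\tau}{2\tau+1+\omega}}+\frac{\log d}{n}\Big\}^{\frac{1+\alpha}{2}} .
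\]
\item Uniformly in $n^{1/16}\le s\le1/a_n$,
\[
\mathcal R_{\rm unif}\asymp\Big(s\,n^{-\frac{2\tau}{2\tau+1}}+\frac{s\log(ed/s)}{n}\Big)^{\frac{1+\alpha}{2}} .
\]
\end{enumerate}
\end{coro}

\section{Implementation}\label{S:impl}

The estimator $\tilde f$ takes $O(ndM_\star)$ operations, whatever the sparsity. The estimator $\hat f_{s,m,M}$ takes $\binom ds+1$ least squares fits, which is polynomial for fixed $s$. The Gibbs draws in $\hat f$ call for Monte Carlo methods such as those of \cite{GR,RACL}, and we claim no running time bound for $\hat f$.

\section{Conclusion}\label{S:concl}

Table~\ref{tab} collects the rates. Several cases are not settled. We do not prove \eqref{eq:L1} at $\alpha(2\tau-1)=4$, and Theorem~\ref{T:low} does not cover $s\le2k_0$. When $\alpha(2\tau-1)\ge4$, the rate of Theorem~\ref{T:reg} is obtained with $\tau$ and $s$ known. For unbounded $s$ below $n^{1/16}$, Theorems~\ref{T:grow} and~\ref{T:low} may differ by a power of $\log n$.

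\begin{table}[h]
\centering\small
\caption{Each rate is the third column raised to the power $1+\alpha$.}\label{tab}
\begin{tabular}{llll}
Result & Design & Scale & Tuning-free\\\hline
\cite[Theorem 6]{GR} & density condition & $t_n(\alpha\tau)$, for fixed $d$ & no\\
Theorem \ref{T:any} & arbitrary & $t_n(\alpha\tau/2)+(\log(d)/n)^{2/(4+\alpha)}$ & yes\\
Theorem \ref{T:reg} & regular & $t_n(\omega)+(\log(d)/n)^{1/2}$ & if $\alpha(2\tau-1)<4$\\
Theorem \ref{T:grow} & uniform, any $s$ & $\sqrt s\,a_n+t_n(\omega)\log n$ & no
\end{tabular}
\end{table}

\section{Proofs}\label{S:proof}

Since $\er\le1$, we may assume in the upper bounds that $n$ is large and that the claimed bound is small. Besides the scalar inequalities of Hoeffding and Bernstein, we use three published results.
\begin{itemize}
\item[(U)] A degenerate $U$-statistic $W_n$ of order two, with kernel bounded by $4$, satisfies $\PP[n|W_n|>y]\le Ce^{-cy}$ \cite[Proposition 2.3]{AG}.
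\item[(M)] If $\Phi_i\in\R^N$ are i.i.d., $\E\Phi_i\Phi_i^\top=I$ and $|\Phi_i|^2\le H$, then $\frac1n\sum_i\Phi_i\Phi_i^\top\succeq I/2$ with probability at least $1-Ne^{-n/(8H)}$ \cite{Tro}.
\item[(H)] Take $n$ i.i.d.\ centred Euclidean vectors with norm at most $H$ and expected squared norm at most $\sigma^2$. Their mean has norm at most $C(\sigma\sqrt{z/n}+Hz/n)$ with probability at least $1-2e^{-z}$ \cite{Pin}.
\end{itemize}

If $I$ is an interval of length $2r$, then $\PP[\eta(\bX)\in I]^2\le\PP[|\Delta\eta|\le2r]$. Hence, with $A_1=\sqrt{2A}$,
\begin{equation}\label{eq:conc}
\sup_{y}\PP[|\eta(\bX)-y|\le r]\le A_1r^{\alpha/2}.
\end{equation}
Since $nt_\star^2=t_\star^{-(1+\omega)/\tau}$, we also have
\begin{equation}\label{eq:M}
M_\star^{-2\tau}\le t_\star^{2+\alpha/2}\ \text{ if }\omega=\frac\alpha4,\qquad M_\star^{1/2-\tau}\le t_\star\ \text{ if }\omega=\frac1{2\tau-1}.
\end{equation}
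Define $T(g)=\E[|\Delta\eta|\one\{|\Delta\eta|\le4|\Delta g|\}]$. If $f-\eta$ is a constant plus at most four functions $g_i$, then \eqref{eq:excess} gives $\er(f)\le\sum_iT(g_i)$.

\begin{lemma}\label{lem:comp}
Let Assumption~\ref{A:margin} hold.
\begin{itemize}
\item[(i)] $T(g)\lesssim\|g\|_\infty^{1+\alpha}$, and $T(g)\lesssim t^{1+\alpha}+t^{\alpha/2-1}\E g(\bX)^2$ for every $t>0$.
\item[(ii)] If a random function $\xi$ satisfies $\PP[|\xi(\bx)|\ge y]\le2e^{-y^2/\sigma^2}$ for all $\bx$ and $y>0$, then $(\E T(\xi)^p)^{1/p}\lesssim(p\sigma^2)^{(1+\alpha)/2}$ for all $p\ge1$.
\item[(iii)] Under Assumptions~\ref{A:sob} and~\ref{A:reg}, for any set $S$, the function $u=\sum_{j\notin S}\bar\eta_j$ satisfies $T(u)\lesssim\|u\|^{1+\alpha}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first bound is immediate. By symmetry and \eqref{eq:conc},
\[
T(g)\le At^{1+\alpha}+2\E\big[|\Delta\eta|\one\{t<|\Delta\eta|\le8|g(\bX)|\}\big]\lesssim t^{1+\alpha}+\E\big[|g|^{1+\alpha/2}\one\{8|g|>t\}\big],
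\]
which gives the second.

(ii) Minkowski's inequality gives the bound $4\E[|\Delta\eta|\exp(-|\Delta\eta|^2/(64p\sigma^2))]$. Apply Assumption~\ref{A:margin} on dyadic shells starting at $\sigma\sqrt p$.

(iii) Only the coordinates in $S^\star$ are involved. We may therefore replace $\mu$ by $\lambda$, both in $T$ and in Assumption~\ref{A:margin}, at the cost of factors $B^2$. Then $\Delta u$ and $\Delta(\eta-u)$ are independent, and $\PP[|\Delta u|\le2\|u\|]\ge1/2$. Hence
\[
\PP[|\Delta(\eta-u)|\le r]\le2\PP[|\Delta\eta|\le r+2\|u\|]\lesssim(r+\|u\|)^\alpha .
\]
The event in $T(u)$ implies $|\Delta(\eta-u)|\le5|\Delta u|$. Thus $T(u)\lesssim\E[|\Delta u|(|\Delta u|+\|u\|)^\alpha]\lesssim\|u\|^{1+\alpha}$, because $1+\alpha\le2$.
\end{proof}

\begin{lemma}\label{lem:exp}
Under Assumption~\ref{A:margin}, there is $c_0>0$ such that for all $f$, $t\in(0,1]$ and $0<\delta\le c_0nt^{1-\alpha/2}$,
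\[
\E\exp\big[\pm\delta(\er_n(f)-\er(f))\big]\le C\exp\big[\delta(\er(f)+t^{1+\alpha})/2\big].
\]
\end{lemma}

\begin{proof}
Let $D(\bx)=\E[D_f|\bX=\bx]$ and $\er_\bx=\E[|\Delta\eta|D_f|\bX=\bx]$. By \eqref{eq:conc}, $D(\bx)\le A_1r^{\alpha/2}+\er_\bx/r$ for all $r>0$. If $D(\bx)>2A_1t^{\alpha/2}$, choose $r>t$ with $D(\bx)=2A_1r^{\alpha/2}$. Then $D(\bx)\le2\er_\bx/r$, so $D(\bx)^2\le4A_1t^{\alpha/2-1}\er_\bx$. Otherwise $D(\bx)^2\le2A_1t^{\alpha/2}D(\bx)$. Since $\E D(\bX)\le At^\alpha+\er(f)/t$, we get
\[
v:=\E D(\bX)^2\lesssim t^{\alpha/2-1}\big(\er(f)+t^{1+\alpha}\big).
\]
Almost surely $\Delta\eta\ne0$, so $|\ell_f-\ell_\eta|\le D_f$. Thus $h(\bX,Y)=\E[\ell_f-\ell_\eta|\bX,Y]$ satisfies $|h|\le1$ and $\E h^2\le v$. The Hoeffding decomposition reads
\[
\er_n(f)-\er(f)=\frac2n\sum_i\big(h(\bX_i,Y_i)-\E h\big)+W_n .
\]
By Cauchy--Schwarz, Bernstein's inequality and (U), the exponential moments are at most $C\exp(C\delta^2v/n)$ for $\delta\le cn$. Take $c_0$ small enough.
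\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:pac}]
Let $Z=\int e^{-\delta\er_n}\mathrm d\pi$ and $y=\log(2C/\e)$. Integrating Lemma~\ref{lem:exp} against $\pi$ gives
\[
\E\big[Ze^{\delta(\er(\hat f_\delta)-t^{1+\alpha})/2}\big]\le C,\qquad
\E\int e^{\delta(\er_n-3\er/2-t^{1+\alpha}/2)}\mathrm d\pi\le C .
\]
Use Markov's inequality twice, together with $\int h\,\mathrm d\rho\le\KL(\rho,\pi)+\log\int e^h\mathrm d\pi$. With probability at least $1-\e$, for all $\rho$,
\begin{align*}
\tfrac\delta2\big(\er(\hat f_\delta)-t^{1+\alpha}\big)\le y-\log Z&\le y+\delta\int\er_n\,\mathrm d\rho+\KL(\rho,\pi)\\
&\le2y+\tfrac{3\delta}2\int\er\,\mathrm d\rho+\tfrac\delta2t^{1+\alpha}+2\KL(\rho,\pi).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:any}]
Condition on the candidates, of which there are at most $2n^3$. By Lemma~\ref{lem:exp} and a union bound, with probability at least $1-\e/2$, all of them satisfy $|\er_n-\er|\le(\er+t^{1+\alpha})/2+\log(Cn^3/\e)/\delta$ on block 4. Taking $\delta=c_0nt^{1-\alpha/2}$ and optimizing over $t$ yields
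\begin{equation}\label{eq:hold}
\er(\hat f)\le3\min_{\text{candidates}}\er+C\Big(\frac{\log(n/\e)}{n}\Big)^{\frac{1+\alpha}{2+\alpha/2}} .
\end{equation}

Now let $t=t_n(\alpha\tau/2)+(\log(ed/\e)/n)^{2/(4+\alpha)}\le1$ and $M=\lceil t^{-1/\tau}\rceil\le n$. Then
\begin{equation}\label{eq:budget}
M+\log(nd/\e)\lesssim nt^{2+\alpha/2}.
\end{equation}
Pick a grid value $\tau'\in[\tau-1/\log n,\tau]$. Let $\rho$ be the law of the series supported on $S^\star$ with independent coefficients
\[
\theta_{jk}\sim\mathcal N\big(\sqrt M\,\theta^\star_{jk},\ \max(k,M)^{-2\tau'}\big).
\]
The formula for the divergence between Gaussian laws gives
\[
\KL(\rho,\pi_0)\le s\log(2d)+C\log n+s\Big(\frac{M\kappa}2+\tau\sum_{k\le M}\log\frac Mk\Big)\lesssim M+\log(nd).
\]
Under $\rho$, $f/\sqrt M=\eta+\xi$, where $\xi(\bx)$ is centred Gaussian with variance $\lesssim M^{-2\tau'}\le e^2M^{-2\tau}\lesssim t^2$. The risk is invariant under positive scaling, so Lemma~\ref{lem:comp}(ii) gives $\int\er\,\mathrm d\rho\lesssim t^{1+\alpha}$. Apply Theorem~\ref{T:pac} at level $\e/2$ with $\delta=\lfloor c_0nt^{1-\alpha/2}\rfloor$, and conclude with \eqref{eq:hold} and \eqref{eq:budget}.
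\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:reg}]
Put $M=M_\star$, $m=\lceil\tau\rceil$, $z=\log(e/\e)$ and $t^2=zt_\star^2+\log(d)/n$. We assume that $t$ is below a small constant. Note that $Mz/n\lesssim t^2$. ``With high probability'' will mean with probability at least $1-Ce^{-z}$. This suffices, after adding a constant to $z$.

\emph{Step 1: approximation.} The part of the series of $\eta_j$ beyond index $M$ has norm $\lesssim M^{-\tau}$. By Cauchy--Schwarz, its supremum norm is $\lesssim M^{1/2-\tau}$. The remaining part $P$ satisfies $\|P^{(m)}\|\lesssim M^{m-\tau}$. On a cell $I$, it is within $M^{1/2-m}\|P^{(m)}\one_I\|$ of its Taylor polynomial of degree $m-1$. Hence, for any $S$ of size $s$,
\[
\eta=g+b+u,\qquad g\in\mathcal V_S,\quad\|b\|\lesssim M^{-\tau},\quad\|b\|_\infty\lesssim M^{1/2-\tau},\quad u=\sum_{j\notin S}\bar\eta_j .
\]
All functions below depend on at most $2s$ coordinates, so their $\mathrm L^2(\mu)$ and $\mathrm L^2(\lambda)$ norms are comparable. Centred components are $\lambda$-orthogonal, and all norms on polynomials of degree less than $m$ are equivalent. Therefore
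\begin{equation}\label{eq:nik}
\|h\|_\infty^2\lesssim M\|h\|^2\qquad\text{for }h\in\mathcal V_S .
\end{equation}

\emph{Step 2: a fixed support.} Suppose that $\|u\|\lesssim t$. We show that, with high probability, the least squares fit $\hat g$ in $\mathcal V_S$ satisfies
\begin{equation}\label{eq:fixed}
\|\hat g-\eta\|\lesssim t,\qquad\er(\hat g)\lesssim t^{1+\alpha}.
\end{equation}
Let $\Phi$ be the vector of an $\mathrm L^2(\mu)$-orthonormal basis of $\mathcal V_S$. By \eqref{eq:nik}, $|\Phi|^2\lesssim M$. The ratio $n/M$ grows as a power of $n$ and is $\gtrsim z/t^2$. So (M) shows that the empirical Gram matrix satisfies $\hat\Sigma\succeq I/2$ with high probability. Work on this event. Let $\Pi$ and $\hat\Pi$ be the $\mathrm L^2(\mu)$ projection and the empirical projection onto $\mathcal V_S$. With $\xi=\hat\Pi(Y-\eta)$,
\[
\hat g-\eta=\xi+(\hat\Pi b-b)+\Pi u+\hat\Pi(u-\Pi u)-u .
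\]

(a) Given the design, $\xi(\bx)$ is a weighted sum of independent, centred, bounded variables. The squared weights add up to $\Phi(\bx)^\top\hat\Sigma^{-1}\Phi(\bx)/n\lesssim t_\star^2$. By Hoeffding's inequality, Lemma~\ref{lem:comp}(ii) applies with $\sigma\lesssim t_\star$. Minkowski's inequality also gives $(\E\|\xi\|^{2z})^{1/z}\lesssim zt_\star^2$. By Markov's inequality at order $z$, $T(\xi)\lesssim t^{1+\alpha}$ and $\|\xi\|\lesssim t$ with high probability.

(b) By Bernstein's inequality, with high probability,
\[
\frac1n\sum_ib(\bX_i)^2\lesssim\|b\|^2+\|b\|_\infty^2z/n\lesssim M^{-2\tau}.
\]
Since $\hat\Pi$ contracts the empirical norm, $\|\hat\Pi b-b\|\lesssim M^{-\tau}$. By \eqref{eq:nik}, $\|\hat\Pi b-b\|_\infty\lesssim M^{1/2-\tau}$.

(c) Write $\Pi u=g_0+\sum_{j\in S}g_j(x_j)$, with $g_0$ constant and $\int g_j=0$. Each term has norm $\lesssim\|u\|$. For $j\in S$, the function $F_j=u-\Pi u+g_j$ does not depend on $x_j$. Assumption~\ref{A:reg} thus gives
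\[
|\E[F_j(\bX)|X_j]|\le B^2\|F_j\|\lesssim\|u\|.
\]
By the normal equations, $g_j$ is, on each cell, the projection of this conditional expectation onto polynomials of degree less than $m$, for a weight in $[1/B,B]$. Its mean square on each cell is therefore $\lesssim\|u\|^2$. By equivalence of norms, $\|\Pi u\|_\infty\lesssim\|u\|\lesssim t$.

(d) The vectors $\Phi(\bX_i)(u-\Pi u)(\bX_i)$ are centred, with norm $\lesssim\sqrt M$ and expected squared norm $\lesssim Mt^2$. By (H), with high probability,
\[
\|\hat\Pi(u-\Pi u)\|\lesssim t\sqrt{Mz/n}+\sqrt Mz/n\lesssim t^2 .
\]

Using \eqref{eq:M} for the term in (b), we obtain $\hat g-\eta=\xi+h_1+h_2-u$ with $\|h_1\|_\infty\lesssim t$ and $\|h_2\|^2\lesssim t^{2+\alpha/2}$. Now \eqref{eq:fixed} follows from (a) and Lemma~\ref{lem:comp}(i) and (iii).

\emph{Step 3: selection.} By \eqref{eq:fixed} with $S=S^\star$, one clipped fit is within $Ct$ of $\eta$ with high probability. For a $[0,1]$-valued function $h$, the variable $(Y-h)^2-(Y-\eta)^2$ is bounded by $1$. Its mean is $\E(h-\eta)^2$, and its variance is at most four times this mean. Apply Bernstein's inequality to the at most $d^s$ fits. With high probability the selected fit $h$ satisfies
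\[
\|h-\eta\|^2\lesssim t^2+(s\log d+z)/n\lesssim t^2 .
\]
The function $u=\sum_{j\notin\hat S}\bar\eta_j$ is $\lambda$-orthogonal to all functions of $(x_j)_{j\in\hat S}$, so $\|u\|\le\|h-\eta\|\lesssim t$. Step 2, applied to block 3 conditionally on $\hat S$, proves the first claim.

If $\alpha(2\tau-1)<4$, then $2/(4+\alpha)>\tau/(2\tau+1+\omega)$. Hence $(\log(n/\e)/n)^{2/(4+\alpha)}\lesssim\sqrt z\,t_\star$, and \eqref{eq:hold} proves the second claim.
\end{proof}

The next lemma shows that additive errors still concentrate on the rare event that a pair is nearly tied. Let $\phi(y)=e^{-y^2/2}$.

\begin{lemma}\label{lem:tie}
Let $\bX$ have independent coordinates, and let $\eta=\sum_j\eta_j(x_j)$ satisfy Assumption~\ref{A:margin}. Let $r>0$.
\begin{itemize}
\item[(i)] For bounded functions $g_j$, put $g=\sum_jg_j(x_j)$ and $V=\sum_jg_j(x_j)^2$. For all $y,v>0$,
\[
\PP\big[|\Delta\eta|\le r,\ |\Delta g|\ge y,\ V(\bX)+V(\bX')\le v\big]\lesssim r^\alpha e^{-y^2/(4v)} .
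\]
\item[(ii)] If $h_j\ge0$ and $\E h_j(X_j)\le h$ for $j\in J$, then
\[
\E\Big[\one\{|\Delta\eta|\le r\}\sum_{j\in J}h_j(X_j)\Big]\lesssim\big(r^{\alpha/2}+|J|r^{3\alpha/4}\big)h .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\E_\theta$ denote the average over $\theta\sim\mathcal N(0,r^{-2})$, so that $\phi(y/r)=\E_\theta e^{\mathrm i\theta y}$. Assumption~\ref{A:margin} gives $Q(r):=\E\phi(\Delta\eta/r)\lesssim r^\alpha$. Also $\one\{|y|\le r\}\le2\phi(y/r)$.

(i) For $\beta\in\R$, put $z_j(\beta)=\E\exp(\mathrm i\theta\eta_j+\beta g_j-\beta^2g_j^2)$, all functions being evaluated at $X_j$. By independence,
\[
\E\exp\big(\mathrm i\theta\Delta\eta+\beta\Delta g-\beta^2V(\bX)-\beta^2V(\bX')\big)=\prod_jz_j(\beta)\overline{z_j(-\beta)} .
\]
Write $g_j'=g_j(X_j')$ and $w_j=\cosh(\beta(g_j+g_j'))\exp(-\beta^2(g_j^2+g_j'^2))$. Then
\[
|z_j(\beta)z_j(-\beta)|\le\tfrac12\big(|z_j(\beta)|^2+|z_j(-\beta)|^2\big)=\E\big[e^{\mathrm i\theta\Delta\eta_j}w_j\big].
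\]
Since $\cosh(a+b)\le e^{a^2+b^2}$, we have $0\le w_j\le1$. Multiplying over $j$ and averaging over $\theta$ gives
\[
\E\Big[\phi(\Delta\eta/r)\,e^{\beta\Delta g-\beta^2(V(\bX)+V(\bX'))}\Big]\le\E\Big[\phi(\Delta\eta/r)\prod_jw_j\Big]\le Q(r).
\]
Apply Markov's inequality with $\beta=\pm y/(2v)$.

(ii) Let $\psi_j$ be the characteristic function of $\eta_j(X_j)$, and put
\[
Q_j=\E_\theta\prod_{k\ne j}|\psi_k|^2=\E\phi\big(\Delta(\eta-\eta_j)/r\big)\le1 .
\]
By Cauchy--Schwarz,
\[
\E[\phi(\Delta\eta/r)|X_j]\le\E_\theta\Big[|\psi_j|\prod_{k\ne j}|\psi_k|^2\Big]\le\sqrt{Q(r)Q_j}.
\]
For $k\ne j$ we have $Q_k\le\E_\theta|\psi_j|^2=\E\phi(\Delta\eta_j/r)$. Independence and the inequality $\phi(a)\phi(b)\le\phi((a+b)/\sqrt2)$ then give $Q_jQ_k\le Q(\sqrt2r)$. So all indices but at most one satisfy $Q_j\le Q(\sqrt2r)^{1/2}\lesssim r^{\alpha/2}$. Multiply by $h_j(X_j)$, take expectations and sum over $J$.
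\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:grow}]
We may assume $sa_n^2\le1$, so that $s\le n$.

\emph{Step 1: coarse resolution.} Let $\zeta_j=\hat\eta_j^0-\E\hat\eta_j^0$. Its coefficient vector is a mean of centred vectors with norm $\lesssim\sqrt{M_0}$ and covariance at most $I$. Apply Bernstein's inequality on a $1/2$-net of the sphere, of size at most $5^{M_0}$. With probability at least $1-e^{-y}$,
\[
\|\zeta_j\|\lesssim\sqrt{(M_0+y)/n}+\sqrt{M_0}\,(M_0+y)/n .
\]
We have $M_0\le2na_n^2$ and, since $\tau>1/2$, $M_0a_n^2\le2$. Thus $\PP[\|\zeta_j\|>Ca_n(1+z)]\le(s/d)e^{-z}$ for $z\ge0$. It follows that $W=\max_{|J|=s}\sum_{j\in J}\|\zeta_j\|^2$ satisfies
\[
\E W\le sC^2a_n^2+\sum_j\E\big(\|\zeta_j\|^2-C^2a_n^2\big)_+\lesssim sa_n^2 .
\]
By the definition of $\tilde S$, $\sum_{S^\star\setminus\tilde S}\|\hat\eta_j^0\|^2\le\sum_{\tilde S\setminus S^\star}\|\hat\eta_j^0\|^2\le W$. Hence
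\[
R:=\sum_{j\in\tilde S}\|\hat\eta_j^0-\bar\eta_j\|^2+\sum_{j\notin\tilde S}\|\bar\eta_j\|^2\lesssim W+sM_0^{-2\tau},\qquad\E R\lesssim sa_n^2 .
\]

\emph{Step 2: fine resolution.} Write $\hat\eta_j^1=\bar\eta_j-b_j+\xi_j$, where $b_j$ is the part of the series of $\eta_j$ beyond $M_\star$. Each $\xi_j(x)$ is a mean of centred variables with size and variance $\lesssim M_\star$. The supremum norm of the trigonometric polynomial $\xi_j$ is at most twice its maximum modulus on a grid of $CM_\star$ points. Since $\tilde S$ is independent of block 2, Bernstein's inequality gives $\max_{j\in\tilde S}\|\xi_j\|_\infty\le\vartheta$ with probability at least $1-1/n$, if $K_0$ is large enough. Fix data in this event.

The error $g_j=\tilde f_j-\bar\eta_j$ is the pointwise projection of $\hat\eta_j^0-\bar\eta_j$ onto the interval $[\xi_j-\vartheta,\xi_j+\vartheta]-b_j$. Before the shift by $b_j$, this interval contains $0$ and lies in $[-2\vartheta,2\vartheta]$. So
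\[
|g_j|\le\min\{|\hat\eta_j^0-\bar\eta_j|,2\vartheta\}+|b_j| .
\]
Put $t^2=R+sa_n^2+t_\star^2\log^2n$ and $V=\sum_{j\in\tilde S}g_j^2$. Then $V\le V_1+V_2$, where $V_1(\bX)$ is a sum of independent terms in $[0,C\vartheta^2]$ with total mean $\lesssim t^2$, and $V_2$ is as follows.
\begin{itemize}
\item If $\omega=1/(2\tau-1)$, take $V_2=0$. Indeed $\|b_j\|_\infty\lesssim t_\star$ by \eqref{eq:M}, and $\|b_j\|\lesssim a_n$, so the $b_j^2$ can be included in $V_1$.
\item Otherwise $\omega=\alpha/4$, and we take $V_2=2\sum_{j\in\tilde S}b_j^2$. Here $s\le t^2/t_n(0)^2$, and $t_\star^{2+\omega}\le t_n(0)^2$ because $\tau>1/2$. So \eqref{eq:M} gives
\begin{equation}\label{eq:two}
\|b_j\|^2\lesssim t^{2+\alpha/2},\qquad s\|b_j\|^2\lesssim t^{2+\alpha/4}.
\end{equation}
\end{itemize}
Since $\vartheta^2\log n\lesssim t^2$, Bernstein's inequality gives $\lambda(V_1>Ct^2)\le1/n$.

\emph{Step 3: the ranking risk.} Up to a constant, $\tilde f-\eta=g-u$, with $g=\sum_{\tilde S}g_j$ and $u=\sum_{j\notin\tilde S}\bar\eta_j$. Lemma~\ref{lem:comp}(iii) gives $T(u)\lesssim t^{1+\alpha}$.

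For $T(g)$, put $r_i=2^it$ and $v_i=2^{15i/8}t^2$. Split the event $|\Delta\eta|>t$ into the shells $r_i/2<|\Delta\eta|\le r_i$:
\begin{align*}
T(g)\le At^{1+\alpha}+\frac2n
&+\sum_{i\ge1}r_i\,\PP\big[|\Delta\eta|\le r_i,\ |\Delta g|\ge r_i/8,\ V(\bX)+V(\bX')\le Cv_i\big]\\
&+2\sum_{i\ge1}r_i\,\PP\big[|\Delta\eta|\le r_i,\ V_2(\bX)>v_i\big].
\end{align*}
By Lemma~\ref{lem:tie}(i), the first sum is $\lesssim t^{1+\alpha}\sum_i4^i\exp(-c2^{i/8})$. By Markov's inequality, Lemma~\ref{lem:tie}(ii) and \eqref{eq:two}, the second is
\[
\lesssim\sum_i\frac{r_i}{v_i}2^{3i/4}t^{2+\alpha}=t^{1+\alpha}\sum_i2^{-i/8}.
\]
So $\er(\tilde f)\lesssim t^{1+\alpha}$, outside an event of probability $1/n\le t_\star^{1+\alpha}$. Take expectations, and use Jensen's inequality and Step 1.
\end{proof}

The lower bounds use the following reduction. Define
\[
\mathrm{sep}(f,f')=\E\big[\min(|\Delta f|,|\Delta f'|)\one\{\Delta f\Delta f'<0\}\big],\qquad q=2/\alpha\ge2 .
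\]

\begin{lemma}\label{lem:fano}
Fix a design $\mu$, $t>0$ and a constant $K\ge1$. Let $\mathcal F$ be a finite family of at least two additive functions, each with at most $s$ components. Suppose that, for each $f\in\mathcal F$, the following are at most $K$: the Sobolev norms of its components, $\|f\|_\infty$, and the $\mathrm L^q(\R)$ norm of the characteristic function $\psi_f$ of $f(\bX)$. Suppose also that, for $f\ne f'$,
\[
n\,\E(f-f')^2(\bX)\le K\log|\mathcal F|,\qquad\mathrm{sep}(f,f')\ge t^{1+\alpha}/K .
\]
If $A\ge A_0(K,\alpha,\kappa)$, then the minimax risk under Assumptions~\ref{A:margin} and~\ref{A:sob} with design $\mu$ is $\gtrsim t^{1+\alpha}$.
\end{lemma}

\begin{proof}
Let $\eta_f=c(2K+f)$ with $c$ small. It takes values in $[cK,1/2]$ and satisfies Assumption~\ref{A:sob}. By H\"older's inequality,
\[
\PP[|\Delta f|\le r]\le2\E\phi(\Delta f/r)\le r\int|\psi_f(\theta)|^2\phi(r\theta)\,\mathrm d\theta\lesssim r^\alpha\|\psi_f\|_q^2 .
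\]
So Assumption~\ref{A:margin} holds for large $A$. The divergence between two sample laws is $\lesssim cn\E(f-f')^2$, which is at most $\frac1{20}\log|\mathcal F|$ for small $c$. Every test between these laws then has maximal error probability bounded below by a numerical constant \cite[Theorems 2.2 and 2.5]{Tsy}. By \eqref{eq:excess}, the excess risks of any score under $\eta_f$ and $\eta_{f'}$ add up to at least $c\,\mathrm{sep}(f,f')$. A score with excess risk below $ct^{1+\alpha}/(2K)$ thus identifies $f$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:low}]
Put $\nu=\tau-1/2$, so that $\nu/q=\alpha(2\tau-1)/4$ and $k_0q>\nu$.

\emph{Step 1: building blocks.} Let $H$ be $C^1$ with nonvanishing derivative on an interval $I$, and let $q_1\ge2$. The Hausdorff--Young inequality, applied to the image of Lebesgue measure under $H$, gives
\begin{equation}\label{eq:HY}
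\Big\|\int_Ie^{\mathrm i\theta H(y)}\mathrm dy\Big\|_{\mathrm L^{q_1}(\mathrm d\theta)}\lesssim\Big(\int_I|H'|^{-1/(q_1-1)}\Big)^{1-1/q_1}.
\end{equation}
Fix $p$ with $\max(1,\nu)<p<k_0q$. Let $F$ be continuous, vanish outside $(0,1)$, be symmetric about $1/2$, and satisfy $F'(y)=(y(1/2-y))^{p-1}$ on $(0,1/2)$. Its singularities are one-sided powers of order $p$ times smooth functions. Its Fourier transform is therefore $O(|\theta|^{-p-1})$. Since $p>\nu$, the functions $F_w(y)=F((y-w)/(1-w))$, $0\le w\le1/2$, have uniformly bounded Sobolev norms.

Let $\chi$ be the characteristic function of $F(U)$, with $U$ uniform. Since $p<k_0q$, \eqref{eq:HY} gives $\chi^{k_0}\in\mathrm L^q$. For $\gamma\in(0,1]$, put
\[
P_\gamma(\bx)=\sum_{j\le k_0}F_{\gamma^{1/k_0}/2}(x_j),\qquad Z(\bx)=\sum_{k_0<j\le2k_0}F(x_j).
\]
The function $P_\gamma$ vanishes on $G_\gamma=\{\max_{j\le k_0}x_j\le\gamma^{1/k_0}/2\}$, a set of measure $\asymp\gamma$. Under $\lambda$,
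\begin{equation}\label{eq:blocks}
|\psi_{P_\gamma}|\le(\gamma^{1/k_0}+|\chi|)^{k_0}\lesssim\gamma+|\chi|^{k_0},\qquad\|\psi_{tZ}\|_q\lesssim t^{-1/q}.
\end{equation}
In particular, $\|\psi_{P_\gamma+tZ}\|_q\lesssim1$ when $\gamma=t^{\alpha/2}$.

A \emph{bump} is a rescaled copy of a fixed smooth $[0,1]$-valued function, supported in an interval and equal to $1$ on its middle third. A signed sum of $m$ disjoint bumps of width $h$ has squared Sobolev norm $\lesssim mh^{1-2\tau}$. This is clear for integer $\tau$ and follows by interpolation otherwise. By the Varshamov--Gilbert bound, for each $m\ge1$ there is a \emph{code} in $\{\pm1\}^m$ with Hamming distances at least $m/8$ and log-cardinality $\gtrsim m$.

\emph{Step 2: proof of \eqref{eq:L1}.} Put $t=t_\star$, $w=t^{2\omega}/2$ and $h=1/(nt^2)=t^{(1+\omega)/\tau}$. Since $\omega\le1/(2\tau-1)$, we have $h\le2w$. We shall construct a function $f_0$ with bounded Sobolev norms, a coordinate $y$, and a set $G$ with three properties:
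\begin{itemize}
\item $G$ is the product of $\{y\le w\}$ with a set in the other coordinates, and $\lambda(G)\asymp t^{\alpha/2}$;
\item $|f_0|\le C_1t$ on $G$;
\item $\|\psi_f\|_q\lesssim1$ whenever $f-f_0$ is a function of $y$ supported in $[0,w]$.
\end{itemize}

If $\nu<q$, then $k_0=1$ and $2\omega=\alpha/2$. Take $\gamma=t^{\alpha/2}$, $f_0=P_\gamma+tZ$, $y=x_1$ and $G=G_\gamma$. The bound \eqref{eq:blocks} is unaffected by changes to the first component on $[0,w]$, so all three properties hold.

If $\nu>q$, then $h=2w=t^{1/\nu}$. Fix $p_1\in(q,\nu)$, put $y=x_{2k_0+1}$ and $\gamma=t^{1/q}/h\le1$, and take
\[
f_0=H(y)+P_\gamma+tZ,\qquad H(y)=t\big(1+h^{-2}\sin^2\pi y\big)^{p_1/2},\qquad G=G_\gamma\cap\{y\le w\}.
\]
The first two properties are clear. On the circle $|y|\le1/2$ we have $|H^{(i)}(y)|\lesssim th^{-p_1}(h+|y|)^{p_1-i}$ for each fixed $i$. A dyadic partition of unity and interpolation therefore bound the Sobolev norm of $H$ by
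\[
C\sum_{l\ge0}th^{-p_1}(2^lh)^{p_1-\nu}\lesssim th^{-\nu}=1 .
\]
On the two intervals $h\le|y|\le1/2-h$, we have $|H'|\gtrsim th^{-p_1}|y|^{p_1-1}(1/2-|y|)$. Since $p_1>q\ge2$, integration over them gives
\[
\int|H'|^{-\frac1{q-1}}\lesssim(h^{p_1}/t)^{\frac1{q-1}}\Big(h^{\frac{q-p_1}{q-1}}+\log\frac1h\Big)\lesssim(h^q/t)^{\frac1{q-1}} .
\]
By \eqref{eq:HY}, these intervals contribute a function $\psi_1$ with $\|\psi_1\|_q\lesssim ht^{-1/q}=1/\gamma$ to the characteristic function of the $y$-component. The rest of the circle contains $[0,w]$ and has measure $4h$. So \eqref{eq:blocks} gives
\[
|\psi_f|\lesssim|\chi|^{k_0}+\gamma|\psi_1|+\gamma h|\psi_{tZ}|,
\]
which is bounded in $\mathrm L^q$. This is the third property.

In both cases, let $\beta_1,\dots,\beta_m$ be bumps of equal width tiling $[0,w/2]$, with $m=\lceil w/h\rceil$. Their width is $\asymp h$. For $\sigma$ in a code, put
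\[
f_\sigma=f_0+(2C_1+1)\,t\sum_i\sigma_i\beta_i(y).
\]
The perturbation has squared Sobolev norm $\lesssim t^2wh^{-2\tau}\le1$, and $n\|f_\sigma-f_{\sigma'}\|^2\lesssim nt^2mh=m$. Take $\bx\in G$ in the middle third of a bump where $\sigma$ and $\sigma'$ differ, and $\bx'\in G$ with $y'>w/2$. Then $\Delta f_\sigma$ and $\Delta f_{\sigma'}$ have opposite signs and modulus at least $t$. Such pairs have measure $\gtrsim\lambda(G)^2\asymp t^\alpha$. Lemma~\ref{lem:fano} gives \eqref{eq:L1}.

\emph{Step 3: proof of \eqref{eq:L2}.} Let $s'=s-2k_0\asymp s$. We use two families $\mathcal G$ of functions, each function involving $s'$ of the coordinates $j>2k_0$.
\begin{itemize}
\item[(1)] Let $a=\min\{t_n(0),1/s\}$ and $m=\lceil t_n(0)^{-1/\tau}\rceil$. Take $g=a\sum_{j}\sum_{i\le m}\sigma_{ji}\beta_i(x_j)$ on $s'$ fixed coordinates. The bumps tile $[0,1/2]$, and $\sigma$ ranges over a code of length $s'm$.
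\item[(2)] Let $a=\min\{(\log(ed/s)/n)^{1/2},1/s\}$. This family is needed only if $d/s\ge16$. Form $s'$ groups of $N=\lfloor(d-2k_0)/s'\rfloor\ge16$ coordinates. Take $g=a\sum_{j\in J}\beta(x_j)$, where $\beta$ is a bump on $[0,1/2]$ and $J$ has one element in each group. A greedy choice gives at least $(\sqrt N/2)^{s'}$ sets $J$ that differ pairwise in at least $s'/2$ groups.
\end{itemize}
Put $t=a\sqrt{s'}\le1$. In both families, $\|g\|_\infty\le1$ and the components have bounded Sobolev norms. Distinct members satisfy $\mathrm{Var}(g-g')\asymp t^2$, since the components vanish on $[1/2,1]$. Moreover $nt^2\lesssim\log|\mathcal G|$.

Let $\gamma=t^{\alpha/2}$ and $f_g=P_\gamma+tZ+c_1(g-\int g)$, for a small constant $c_1$. The three terms are independent, so $\|\psi_{f_g}\|_q\lesssim1$. Also $n\|f_g-f_{g'}\|^2\lesssim\log|\mathcal G|$.

It remains to check the separation. The variable $\Delta(g-g')$ is a sum of at most $2s'$ independent centred terms bounded by $4a$. Its variance is $\asymp t^2$ and its fourth moment is $\lesssim t^4$. By the Paley--Zygmund and Chebyshev inequalities, with probability $\gtrsim1$,
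\[
|\Delta g-\Delta g'|\ge c_2t\qquad\text{and}\qquad|\Delta g|,|\Delta g'|\le C_2t .
\]
Since $F'$ is bounded, $F(U)$ has a density bounded below on its range. Hence $\Delta Z$ has a density bounded below on some interval $[-z_0,z_0]$. Choose $c_1\le z_0/C_2$. On the preceding event, with conditional probability $\gtrsim1$, $-t\Delta Z$ lies in the middle third of the interval between $c_1\Delta g$ and $c_1\Delta g'$. Independently, $\bX$ and $\bX'$ both lie in $G_\gamma$ with probability $\asymp t^\alpha$, and then $\Delta P_\gamma=0$. Thus $\mathrm{sep}(f_g,f_{g'})\gtrsim t^{1+\alpha}$. Lemma~\ref{lem:fano}, applied to both families, gives \eqref{eq:L2}.

\emph{Step 4: proof of \eqref{eq:L3}.} Use the families of Step 3 with $s'=1$, $a=t\le1$ and $m=\lceil t^{-1/\tau}\rceil$. Put $\gamma=t^{\alpha/2}$ and $f_g=P_\gamma+tZ+c_1g$. We now change the design. The first $2k_0$ coordinates remain independent and uniform. Given them, the others are independent, uniform on $[0,1]$ if $\bx\in G_\gamma$, and uniform on $[1/2,1]$ otherwise.

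Then $g(\bX)=0$ outside $G_\gamma$. Adding $c_1g$ to $P_\gamma$ therefore changes its characteristic function by $O(\gamma)$. As $Z$ is independent of both, \eqref{eq:blocks} still gives $\|\psi_{f_g}\|_q\lesssim1$. The separation argument used only pairs in $G_\gamma$, so it is unchanged. Finally, $n\E(f_g-f_{g'})^2\lesssim nt^{2+\alpha/2}$.

Lemma~\ref{lem:fano} thus applies to family (1) with $t=t_n(\alpha\tau/2)$. It applies to family (2) with $t=\min\{1,\log(d)/n\}^{2/(4+\alpha)}$ if $d-2k_0\ge16$. For smaller $d$, the first term of \eqref{eq:L3} dominates the second.
\end{proof}

\end{document}
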